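# A Chord Proof of the Perspective Envelopes for Bilinear Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** We give an elementary proof of Hijazi's description of the convex hull of

$$\mathcal S=\{(x,y,z)\in[x^l,x^u]\times[y^l,y^u]\times\mathbb R \mid x\le y,\ z=xy\},\qquad x^l<y^u.$$

Join the corner $(x^l,y^u,x^ly^u)$ to a point of the relaxation lying below the surface $z=xy$, and prolong the segment until it meets the surface again. The three inequalities of the convex envelope say precisely that this second intersection belongs to $\mathcal S$. This proves the convex envelope formula without subdividing the domain. The formulas for the concave envelope and the hull are proved under the normalization $x^l\le y^l$, $x^u\le y^u$. It can always be arranged without changing $\mathcal S$, and it cannot be omitted.

**Keywords** Bilinear Programming · Convex Hull · Perspective Function · McCormick Envelopes · Global Optimization

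## 1 Introduction

Global optimization methods usually relax a product $z=xy$ on a box $\mathcal B=[x^l,x^u]\times[y^l,y^u]$ by the McCormick inequalities [10],

$$z\ge x^uy+y^ux-x^uy^u,\tag{1}$$

$$z\ge x^ly+y^lx-x^ly^l,\tag{2}$$

$$z\le x^uy+y^lx-x^uy^l,\tag{3}$$

$$z\le x^ly+y^ux-x^ly^u.\tag{4}$$

They give the convex hull of the graph over the whole box [1]. Hijazi [5] showed that, when the constraint $x\le y$ is present and $x^l<y^u$, the convex envelope needs only one more inequality,

$$\Big(x-x^l\,\frac{x-y}{\delta}\Big)^2\le\Big(1-\frac{x-y}{\delta}\Big)\Big(z-x^ly^u\,\frac{x-y}{\delta}\Big),\qquad \delta=x^l-y^u.\tag{5}$$

*Related Work.* The proof in [5] cuts the domain into three regions. It treats one through a perspective description of the hull of a disjunction, treats the other two by interpolation, and assembles the pieces. Envelopes over special polytopes and triangles go back to Sherali and Alameddine [11] and Linderoth [7]. For general convex polygons, Locatelli [8, 9] obtains the envelope cell by cell, by enumeration or from a KKT system. Karmarkar and Lucet [6] recover this piecewise structure through conjugates, and Göß et al. [4] extend the KKT method to nonconvex polygons.

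The closest argument, and the simplest earlier route to the convex envelope that we know, is that of Barrera, Moreno and Muñoz [2]. Their theorem on ray-concave functions applies here once the corner $(x^l,y^u)$ is moved to the origin. It interpolates the function between that corner and the point where a ray leaves the domain. This gives one formula per exit facet, and the main work is to prove that the resulting piecewise function is convex.

In this note we use the same corner as [5] and, like [2, 7], segments issuing from it. The difference is that we follow a ray in $\mathbb R^3$ until it meets the *surface*, rather than a ray in $\mathbb R^2$ until it meets the *boundary*. This is the classical stereographic parametrization of a quadric from one of its points. The endpoint has a single formula, and the constraints of the domain, evaluated there, are exactly (1), (2) and (5). There is therefore no exit facet to identify and there are no pieces to assemble. The proofs use no result from the papers cited.

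Theorems 1–3 below correspond to Theorems 1–3 of [5]. The first, which is the main result there, is proved exactly as stated. For the other two we make explicit the normalization $x^l\le y^l$, $x^u\le y^u$, which [5] adopts inside a proof. In Theorem 3 we also retain the domain constraints, which the display in [5] leaves out. Remark 2 shows that the statements would otherwise be false.

## 2 The New Proof

### 2.1 Background on perspective functions

For $p,q\ge0$, let $h(p,q)=pq/(p+q)$, with $h(0,0)=0$. Away from the origin, $h=p-p^2/(p+q)$ is a linear function minus a perspective of the square. We only need the standard fact that $h$ is concave. Indeed, the identity

$$(p+q)\big(t^2p+(1-t)^2q\big)=pq+\big(tp-(1-t)q\big)^2$$

shows that $h$ is a minimum of linear functions,

$$h(p,q)=\min_{0\le t\le1}\big(t^2p+(1-t)^2q\big).\tag{6}$$

### 2.2 Notations

Throughout, $\mathcal B$ is nonempty, $x^l<y^u$, $f(x,y)=xy$, and $\mathcal D=\{(x,y)\in\mathcal B\mid x\le y\}$. (If $x^l\ge y^u$, then $\mathcal D$ has at most one point.) The sets $\operatorname{epi}_{\mathcal D}f$ and $\operatorname{hypo}_{\mathcal D}f$ consist of the points of $\mathcal D\times\mathbb R$ with $z\ge xy$ and $z\le xy$, respectively. As in [5], their convex hulls are called the convex and concave envelopes.

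Set $a=x^u-x^l$, $b=y^u-y^l$ and $d=y^u-x^l>0$, and introduce the coordinates

$$p=x-x^l,\qquad q=y^u-y,\qquad w=y^ux+x^ly-x^ly^u-z.$$

This change of variables is affine and invertible, so it preserves convex hulls. We keep the same names for sets in both systems. Since $p+q=d+x-y$ and $z-xy=pq-w$, we have

$$\mathcal D=\{(p,q)\mid 0\le p\le a,\ 0\le q\le b,\ p+q\le d\}.$$

Over $\mathcal D$, the set $\mathcal S$, the epigraph and the hypograph are given by $w=pq$, $w\le pq$ and $w\ge pq$, respectively. The origin belongs to $\mathcal S$.

**Lemma 1** *Inequalities (1)–(5) are respectively equivalent to*

$$w\le aq,\qquad w\le bp,\qquad w\ge bp+aq-ab,\qquad w\ge0,\qquad (p+q)w\le d\,pq.$$

*Proof* The right-hand sides of (1)–(4) are $xy-(a-p)q$, $\ xy-p(b-q)$, $\ xy+(a-p)(b-q)$ and $xy+pq$. Comparing them with $z=xy+pq-w$ gives the first four claims.

For (5), let $u=1-(x-y)/\delta=(p+q)/d$. Using $y^u=x^l+d$ and $q=du-p$, we get

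$$x-x^l(1-u)=p+x^lu,\qquad z-x^ly^u(1-u)=dp-w+2x^lp+(x^l)^2u.$$

The right-hand side of (5) minus its left-hand side is therefore $u(dp-w)-p^2=pq-uw$. □

### 2.3 The Convex Envelope

The key step is the following.

**Lemma 2** *If $(p,q)\in\mathcal D$, $w>pq$, and*

$$w\le aq,\qquad w\le bp,\qquad (p+q)w\le d\,pq,\tag{7}$$

*then $(p,q,w)\in\operatorname{conv}(\mathcal S)$.*

*Proof* As $w>0$, the first two inequalities force $p,q>0$. Dividing the three inequalities by $q$, $p$ and $pq$ gives

$$\frac wq\le a,\qquad \frac wp\le b,\qquad \frac wq+\frac wp\le d,$$

that is, $(w/q,\,w/p)\in\mathcal D$. Hence

$$(p,q,w)=\frac{pq}{w}\Big(\frac wq,\ \frac wp,\ \frac{w^2}{pq}\Big)+\Big(1-\frac{pq}{w}\Big)(0,0,0)\tag{8}$$

is a convex combination of two points of $\mathcal S$. □

**Theorem 1** *If $x^l<y^u$, then*

$$\operatorname{conv}(\operatorname{epi}_{\mathcal D}f)=\{(x,y,z)\in\mathcal D\times\mathbb R\mid (1),\ (2),\ (5)\}.$$

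*Proof* By Lemma 1, the set $\mathcal P$ on the right is defined over $\mathcal D$ by (7). It is convex, because the last inequality of (7) can be replaced by $w\le d\,h(p,q)$; at $p=q=0$, this already follows from $w\le aq$. It contains the epigraph $\{w\le pq\}$, as one sees by multiplying $p\le a$, $q\le b$ and $p+q\le d$ by $q$, $p$ and $pq$.

Conversely, a point of $\mathcal P$ outside the epigraph has $w>pq$. By Lemma 2, it lies in $\operatorname{conv}(\mathcal S)\subseteq\operatorname{conv}(\operatorname{epi}_{\mathcal D}f)$. □

### 2.4 The Concave Envelope

Here we use the normalization

$$x^u\le y^u\ \text{ and }\ x^l\le y^l,\qquad\text{equivalently,}\qquad a\le d\ \text{ and }\ b\le d.\tag{9}$$

The argument is the usual interpolation at vertices, as in [5, 11]. Let $\ell(p,q)=\max\{0,\ bp+aq-ab\}$, so that (3) and (4) together read $w\ge\ell(p,q)$. Since

$$pq-\ell(p,q)=\min\{pq,\ (a-p)(b-q)\},$$

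we have $\ell\le pq$ on the box, with equality on its four sides.

**Lemma 3** *Under (9), $(p,q,\ell(p,q))\in\operatorname{conv}(\mathcal S)$ for every $(p,q)\in\mathcal D$.*

*Proof* If $ab=0$, every point of the box lies on a side and the claim is immediate. Otherwise, the diagonal from $(a,0)$ to $(0,b)$ divides the box into two right triangles, and $\ell$ is affine on each. Let $T$ be one that contains $(p,q)$. By (9), the half-plane $p+q\le d$ contains the hypotenuse of $T$. Thus all vertices of the polygon $T\cap\mathcal D$ lie on the legs of $T$, where $\ell=pq$. Write $(p,q)$ as a convex combination of these vertices. The same combination of the corresponding points of $\mathcal S$ is $(p,q,\ell(p,q))$. □

**Theorem 2** *Under (9),*

$$\operatorname{conv}(\operatorname{hypo}_{\mathcal D}f)=\{(x,y,z)\in\mathcal D\times\mathbb R\mid (3),\ (4)\}.$$

*Proof* The set on the right, given by $w\ge\ell$, is convex and contains the hypograph $\{w\ge pq\}$. Conversely, the hull of the hypograph contains the points with $w=\ell$ by Lemma 3, and it is closed under increasing $w$. □

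### 2.5 The Convex Hull

**Theorem 3** *If $x^l<y^u$ and (9) holds, then*

$$\operatorname{conv}(\mathcal S)=\{(x,y,z)\in\mathcal D\times\mathbb R\mid (1)\text{–}(5)\}.$$

*Proof* The set on the right is the intersection of the sets in Theorems 1 and 2, so it is convex and contains $\mathcal S$. Let $(p,q,w)$ belong to it. If $w>pq$, apply Lemma 2. Otherwise $\ell(p,q)\le w\le pq$, and the point lies on the segment from $(p,q,\ell(p,q))$ to $(p,q,pq)$. The first endpoint is in $\operatorname{conv}(\mathcal S)$ by Lemma 3, and the second is in $\mathcal S$. □

**Remark 1** Condition (9) loses no generality. Replacing $x^u$ by $\min\{x^u,y^u\}$ and $y^l$ by $\max\{x^l,y^l\}$ enforces it and leaves $\mathcal D$, $\mathcal S$ and $\delta$ unchanged. After this replacement, Theorems 2 and 3 apply to every box with $x^l<y^u$.

**Remark 2** Neither (9) nor the constraint $x\le y$ can be dropped from the description.

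- On $[0,1]\times[-1,2]$, where (9) fails, the point $(x,y,z)=(\frac12,\frac12,1)$ lies in $\mathcal D\times\mathbb R$ and satisfies (1)–(5). It violates $z\le y$, which is valid on the hypograph because $x\le1$ and $y\ge0$ on $\mathcal D$.
- On $[0,1]^2$, the point $(x,y,z)=(\frac12,\frac13,\frac13)$ satisfies (1)–(5), although $x>y$.

## 3 Computational Impact

The relaxation is the one tested in [5], and we report no new experiments. The proof does supply explicit certificates for membership in the convex envelope. Consider a point of $\mathcal D\times\mathbb R$ with $z<xy$ that satisfies (1) and (2). If it satisfies (5), then (8) writes it as a convex combination of two feasible points. If it does not, then by (6) it violates the valid linear inequality

$$w\le d\,\big(t^2p+(1-t)^2q\big),$$

where $t$ is the value of $q/(p+q)$ at that point. These inequalities are tangent planes of a perspective function, like the perspective cuts of Frangioni and Gentile [3].

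## 4 Conclusion

For $x^l<y^u$, the three inequalities describing the convex envelope of $xy$ on $\mathcal D$ are the constraints $x\le x^u$, $y\ge y^l$ and $x\le y$, read at the far end of a chord of the surface. Their sufficiency thus reduces to the identity (8). Once the bounds are normalized, one diagonal of the box gives the concave envelope and completes the convex hull.
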